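# Learning Decision Lists From an Arbitrary Constant Fraction of the Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from incomplete records requires linking the error of a classifier to the partial views that are available. For decision lists, earlier work gave efficient algorithms under the uniform distribution, or when almost every attribute is visible. We show that for every fixed $r$ and $\mu>0$, $r$-decision lists on $n$ attributes are properly PAC learnable in polynomial time, under every distribution, when each attribute is observed independently with probability $\mu$. Our algorithm reaches error $\varepsilon$ in time $n^{O(r)}\varepsilon^{-(Cr/\mu)^r}$, and $\varepsilon^{-\Omega(\mu^{-r})}$ examples are necessary. The algorithm also applies when the learner selects $k$ attributes of each example. For $1$-decision lists in this model, we show that the number of attributes needed is $\Theta(\sqrt{n\log(1/\varepsilon)})$, that the optimal exponent of $1/\varepsilon$ is $\Theta(n/k)$, and that half of the attributes suffice for polynomial time at every accuracy.

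## 1 Introduction

A decision list classifies an example by scanning an ordered sequence of rules and applying the first one whose condition holds. In an *$r$-decision list*, each condition is a conjunction of at most $r$ literals. This class contains the $r$-CNF and $r$-DNF formulas, and the decision trees of rank $r$ (Blum, 1992). For fixed $r$, a greedy algorithm learns it in polynomial time under every distribution (Rivest, 1987).

The greedy algorithm needs complete examples. Two classical models drop this requirement. In the *erasure* model, each attribute is revealed independently with probability $\mu$ (Decatur and Gennaro, 1995). In the *restricted focus of attention* (RFA) model, the learner selects $k$ of the $n$ attributes of each example (Ben-David and Dichterman, 1998).

Statistics of a few attributes are easy to recover. If $g$ depends only on the label and the attributes in $J$, and $S$ is the revealed set in the erasure model, then
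$$
\mathbb E[g(x,y)]=\mu^{-|J|}\,\mathbb E\big[g(x,y)\,\mathbb I(J\subseteq S)\big].
$$
The cost of this formula is exponential in $|J|$. Whether an example reaches a late rule of a decision list may depend on all $n$ attributes.

Under the uniform distribution, late rules are rarely reached. Decatur and Gennaro (1995) and Birkendorf et al. (1998) gave learners for decision lists in that case. For arbitrary distributions, Birkendorf et al. showed that $1$-decision lists are RFA learnable to every accuracy if and only if at least half of the attributes are visible. To our knowledge, distribution-free polynomial bounds were available only when $O(\log n)$ attributes are hidden, and it has remained open whether a constant fraction may be hidden. Later work on limited observation treats linear predictors of bounded norm (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012; Bullins et al., 2016). It does not answer this question, because decision lists may have exponentially small margin.

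The closest technique comes from lossy population recovery (Dvir et al., 2012). There, the probability of a single conjunction is estimated from polynomially many erased examples (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). Inserting that estimator into the greedy algorithm gives a bound $(n/\varepsilon)^{O(1/\mu)}$ for $r=1$, although we have not seen this stated. For $r\ge2$, the event of reaching a rule is an $r$-CNF with overlapping clauses, and the estimator does not apply.

In this paper, we give a polynomial time learner for every fixed $r$ and $\mu$. We first show that the error of any $r$-decision list can be estimated from a number of examples that depends neither on $n$ nor on the length of the list. Our estimator has one-sided bias, which lets it guide the greedy algorithm without accumulating bias from rule to rule. As a result, the degree of the polynomial in $n$ does not depend on $\mu$. In addition, we show that our exponent of $1/\varepsilon$ has the optimal order for every fixed $r$ in the erasure model, and for $r=1$ in the RFA model.

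### 1.1 Motivating Example

Consider a triage protocol. A patient is admitted if any of $d$ warning signs is present. Otherwise, the patient is discharged if any of $d$ benign explanations is present. The remaining patients receive a default decision $b$, which we wish to learn. Each finding is recorded with probability $1/2$.

Only patients with none of the $2d$ findings reveal $b$. A record proves that a patient is of this kind only if it is complete, which happens with probability $2^{-2d}$. Treating unrecorded findings as absent mixes these patients with others, who may have the opposite label.

However, we can always discard more data. If we lower the recording probability to $p\le1/2$, a patient with $N$ findings shows none with probability $(1-p)^N$. We can therefore estimate an average of these curves for small $p$, and extrapolate it to $p=1$.

Now suppose that each warning sign is a *pair* of findings, such as two interacting drugs. The warning pairs present in a patient form an unknown graph. The probability that none is seen is the probability that a random vertex set is independent in this graph, which need not be a power of $1-p$. We will restore the simple form by giving each position within a rule its own recording probability.

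Section 2 introduces the models and this representation. Section 3 gives the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Decision Lists and Observation Models

An example is a pair $(x,y)\in\{0,1\}^n\times\{0,1\}$. A *term* is a conjunction of at most $r$ literals on distinct variables. The empty term is always true. There are at most $M=(2n+1)^r$ terms. We write $i_1(t)<i_2(t)<\cdots$ for the indices of the variables of a term $t$.

An $r$-decision list is a sequence of rules $(t_1,b_1),\dots,(t_s,b_s)$ whose last term is empty. It outputs the label $b_i$ of the first true term. The error of a classifier $h$ is $\Pr(h(x)\ne y)$.

A learner receives independent examples from an unknown distribution, labelled by an unknown $r$-decision list. It must output a classifier of error at most $\varepsilon$ with probability at least $1-\delta$. It is *proper* if this classifier is an $r$-decision list. Error is measured on complete examples.

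Labels are always observed. In the erasure model, $\mu$ is known and the revealed set is independent of the example. In the RFA model, we set $\mu=k/n$. Our algorithms select attributes before seeing the example. Our lower bounds also allow the learner to select them one at a time after seeing the label.

Throughout, $\varepsilon,\delta\in(0,1/2]$, logarithms are natural, and $c,C$ denote positive absolute constants. Arithmetic operations and biased coin tosses have unit cost.

### 2.1 The Masked Expansion

**Definition 1.** A *mask* is a tuple $T=(T_1,\dots,T_r)$ of subsets of $[n]$. It *certifies* a term $t$ at $x$ if $t(x)=1$ and $i_j(t)\in T_j$ for every position $j$ of $t$.

A *weighted list* $Q$ is a sequence of pairs $(t_i,q_i)$, where $t_i$ is a term and $q_i:\{0,1\}\to[0,1]$. We set $Q(x,y;T)=q_i(y)$ for the first certified term $t_i$, and $Q(x,y;T)=0$ if no term is certified.

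Evaluating $Q(x,y;T)$ requires only the label and the attributes in $\bigcup_jT_j$. For $p\in(0,1]^r$, a *$p$-random mask* puts each index in $T_j$ with probability $p_j$, with all choices independent of each other and of the example. Define
$$
F_Q(p)=\mathbb E\,Q(x,y;T),
$$
where $T$ is $p$-random. If $Q$ has the terms of a decision list $h$ and the weights $q_i(y)=\mathbb I(y\neq b_i)$, then $F_Q(\mathbf 1)$ is the error of $h$. Here $\mathbf 1=(1,\dots,1)$.

**Definition 2.** Let $\mathcal K_1$ be the set of functions on $(0,1]$ of the form
$$
F(p)=\sum_{N\ge0}a_N\,p(1-p)^N,\qquad a_N\in[0,1].
$$
Let $\mathcal K_r$ be the set of functions on $(0,1]^r$ that belong to $\mathcal K_1$ in each variable whenever the other variables are fixed.

**Lemma 1.** *For every weighted list $Q$ and every distribution of $(x,y)$, we have $F_Q\in\mathcal K_r$.*

The class $\mathcal K_r$ does not involve $n$, the length of the list, or the way its terms overlap.

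## 3 Algorithms for Learning from Incomplete Examples

We need to pass from small recording probabilities to $p=\mathbf 1$. For a finitely supported signed measure $A$, write $AF=\sum_pA(p)F(p)$ and $\|A\|=\sum_p|A(p)|$.

**Definition 3.** An *$(r,\beta,\eta)$-bracket* is a pair $A^-,A^+$ of finitely supported signed measures on $(0,\beta]^r$ such that every $F\in\mathcal K_r$ satisfies
$$
F(\mathbf 1)-\eta\le A^-F\le F(\mathbf 1)\le A^+F\le F(\mathbf 1)+\eta .
$$
It has *size* at most $W$ if both measures have norm at most $W$ and at most $W$ atoms.

### 3.1 Extrapolation in One Variable

**Lemma 2.** *For $\beta\in(0,1]$ and $\eta\in(0,1/2]$, there is a $(1,\beta,\eta)$-bracket of size at most $\eta^{-C/\beta}$. It can be computed in time polynomial in this bound.*

Adding noise and then extrapolating is the idea behind the SIMEX method (Cook and Stefanski, 1994). The stability of this particular extrapolation goes back to Borwein et al. (1999), and related inequalities underlie population recovery. Lemma 2 supplies an explicit one-sided form.

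### 3.2 xEST: Estimation with Overlapping Terms

By Lemma 1, we may extrapolate one position at a time.

**Lemma 3.** *For $\beta\in(0,1]$ and $\eta\in(0,1/2]$, there is an $(r,\beta,\eta)$-bracket of size at most $\eta^{-(C/\beta)^r}$. It can be computed in time polynomial in this bound.*

From now on, let $\beta=\mu/(2r)$. Given a signed measure $A$ on $(0,\beta]^r$, the estimator xEST treats each example as follows.

1. Draw $p$ with probability $|A(p)|/\|A\|$.
2. Generate a $p$-random mask $T$ whose attributes are all observed.
3. Record $\|A\|\operatorname{sign}(A(p))\,Q(x,y;T)$.

It returns the average of the recorded values. In the erasure model, step 2 distributes a random subset of the revealed attributes among $T_1,\dots,T_r$. In the RFA model, it draws $T$ first and requests $\bigcup_jT_j$. If this set has more than $k$ elements, xEST records $0$.

**Lemma 4.** *Let $\|A\|\le W$ and $0<\tau\le1\le W$. In the RFA model, suppose that $k\ge6\log(2W/\tau)$. For any $H$ weighted lists fixed in advance, xEST estimates all the values $AF_Q$ to within $\tau$, with probability at least $1-\delta$, from $O(W^2\tau^{-2}\log(2H/\delta))$ examples.*

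In the RFA model, the next two theorems assume that
$$
k\ \ge\ C\,r\,n^{r/(r+1)}\big(\log(1/\varepsilon)\big)^{1/(r+1)} \tag{1}
$$
for a sufficiently large $C$. For fixed $r$ and $k/n$, this excludes only exponentially small $\varepsilon$. The erasure model needs no such condition. The exponent $r/(r+1)$ also appears in Sherstov's (2020) bound on the approximate degree of $r$-DNF formulas, which likewise uses induction on the width.

**Theorem 1.** *For every distribution of $(x,y)$, the errors of any $H$ given $r$-decision lists can all be estimated to within $\varepsilon$, with probability at least $1-\delta$, from*
$$
\varepsilon^{-(Cr/\mu)^r}\log(2H/\delta)
$$
*examples. The same holds for the probabilities of any $H$ given $r$-DNF formulas.*

In the drug interaction example of Section 1.1, the fraction of patients with no interacting pair can thus be estimated from $\mathrm{poly}(1/\varepsilon)$ records, whatever the number of drugs. Theorem 1 also bounds the sample complexity of agnostic learning, since there are at most $(2M+1)^s$ lists with at most $s$ rules.

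### 3.3 xDL: Learning in Polynomial Time

The algorithm xDL is the greedy algorithm of Rivest (1987), with each rule scored by the lower half of a bracket. Let $A^-$ come from an $(r,\beta,\varepsilon/2)$-bracket, and let $\tau=\varepsilon/(4M)$. Starting with no rules, repeat the following steps until the empty term is appended.

1. For each unused term $t$ and each label $b$, form a weighted list $Q_{t,b}$. It consists of the terms chosen so far, with weight $0$, followed by $t$, with weight $\mathbb I(y\ne b)$.
2. Estimate every $A^-F_{Q_{t,b}}$ to within $\tau$, using xEST on fresh examples.
3. Append a rule $(t,b)$ with the smallest estimate.

**Theorem 2.** *Under every distribution, xDL properly learns $r$-decision lists with time and sample size*
$$
n^{O(r)}\,\varepsilon^{-(Cr/\mu)^r}\log(1/\delta).
$$

The bracket needs accuracy only $\varepsilon/2$, even though the list may have $M$ rules. Its bias never raises the score of a correct rule, and we pay for the bias once, on the finished list.

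### 3.4 Half of the Attributes at Every Accuracy

Condition (1) cannot simply be removed, since Birkendorf et al. (1998) showed that fewer than half of the attributes do not suffice for every $\varepsilon$. For $r=1$, their threshold is also the threshold for efficient learning.

**Theorem 3.** *If $k\ge n/2$, then $1$-decision lists are RFA learnable in time $\mathrm{poly}(n,1/\varepsilon)\log(1/\delta)$, under every distribution and for every $\varepsilon$.*

For exponentially small $\varepsilon$, the learner in this theorem may be improper.

## 4 Optimality

Our lower bounds hold for improper learners with unlimited computation, with $\delta=1/3$. We construct two learning problems whose partial views nearly agree, but whose labels conflict. Both have the form of the triage protocol in Section 1.1.

Say that two distributions have *views within $\Delta$* if the observations of one draw are within total variation distance $\Delta$. In the RFA model, this must hold for every adaptive choice of at most $k$ attributes.

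**Lemma 5.** *Let $\varphi$ be an $r$-DNF on at most $n/2$ variables. Suppose that $P$ and $P'$ have views within $\Delta$, that $P(\varphi=0)>4\varepsilon$, and that $P'(\varphi=0)=0$. Then learning $r$-decision lists to error $\varepsilon$ requires at least $1/(3\Delta)$ examples. If $\Delta=0$, it is impossible.*

The next construction uses powers of the dual polynomial for OR of Špalek (2008). Polyanskiy et al. (2017) and De et al. (2020) proved related lower bounds for population recovery.

**Lemma 6.** *Let $\ell\ge1$, $L\ge2$ and $d\ge\ell L^2$ be integers. There are distributions $P,P'$ on $\{0,1\}^d$ with $P(0^d)\ge2\cdot18^{-\ell}$ and $P'(0^d)=0$ that have the following properties.*

1. *Their RFA views coincide if $k\le\ell L$.*
2. *Their RFA views are within $2^{-\ell L}$ if $k/d\le1/(4eL)$.*
3. *Their erasure views are within $2^{-\ell L}$ if each bit is revealed with probability $\pi\le1/(4eL)$.*

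Together, these lemmas give our lower bounds.

**Theorem 4.** *In parts (a) to (c), let $e^{-n/5}\le\varepsilon\le1/40$.*

*(a) In the erasure model, suppose that $\mu^r\le1/22$ and $n\ge r\mu^{-2r}\log(1/\varepsilon)$. Then learning $r$-decision lists requires $\frac13\varepsilon^{-c\mu^{-r}}$ examples.*

*(b) In the RFA model with $k\le\frac17\sqrt{n\log(1/\varepsilon)}$, no number of examples suffices to learn $1$-decision lists to error $\varepsilon$.*

*(c) In the RFA model with $k\le n/70$, learning $1$-decision lists requires $\frac13\varepsilon^{-cn/k}$ examples.*

*(d) For every $\kappa>0$, there is a constant $r$ such that RFA learning of $r$-decision lists to error $1/7$ requires $k=\Omega(n^{1-\kappa})$.*

By (a), the exponent in Theorem 2 has the right order in $\mu$ for each fixed $r$, and a doubly exponential dependence on $r$ is unavoidable. By (b) and (c), both condition (1) and the exponent are optimal up to constant factors when $r=1$. By (d), the power of $n$ in (1) must tend to $1$ as $r$ grows.

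Finally, take $\varepsilon=1/n$ in Theorem 2 and in (c). For every fixed $r$, it follows that $r$-decision lists are RFA learnable to error $1/n$ in polynomial time if and only if $k=\Omega(n)$.

## 5 Conclusions

We showed that decision lists of any fixed width can be learned in polynomial time, under every distribution, from any constant fraction of the attributes. We determined the order of the exponent of $1/\varepsilon$ under random erasures, and for width one when the learner selects the attributes.

Two gaps remain. In the erasure model, our upper and lower exponents differ by a factor $(Cr)^r$. In the RFA model with $r\ge2$, we do not know whether deliberate selection improves on the exponent $(n/k)^r$ or on condition (1). Extending the estimator to missingness that depends on attribute values is a further open problem.

# Appendix

## A Proofs of Correctness

**Proof of Lemma 1.** Fix a position $j$, the example $(x,y)$, and all sets $T_l$ with $l\ne j$. Delete every term that is false at $x$ or fails a membership condition at a position other than $j$. A surviving term with fewer than $j$ literals is certified for every $T_j$. Any other survivor $t$ is certified exactly when $i_j(t)\in T_j$.

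Cut the list at the first survivor with fewer than $j$ literals, and let $a$ be its weight at $y$. If there is none, let $a=0$. Among the earlier survivors, keep only the first for each value of $i_j(t)$, since the others are never the first certified term. This leaves $m$ terms with distinct indices and weights $a_0,\dots,a_{m-1}$.

With $p=p_j$, the expectation over $T_j$ is therefore
$$
\sum_{N<m}a_N\,p(1-p)^N+a(1-p)^m .
$$
Since $(1-p)^m=\sum_{N\ge m}p(1-p)^N$, this function is in $\mathcal K_1$. The set $\mathcal K_1$ is convex, so averaging over $(x,y)$ and the other sets proves the claim. ∎

**Proof of Lemma 2.** Let
$$
\gamma=\beta/5,\qquad L=\lceil\gamma^{-1}\log(16/\eta)\rceil,\qquad u_j=1-\gamma(1+j/L)\quad(1\le j\le L).
$$
Then $\gamma\le1-u_j\le2\gamma$ and $u_j\ge3/5$. Consider the Blaschke product
$$
B(z)=\prod_{j=1}^L\frac{u_j-z}{1-u_jz}=\sum_{N\ge0}b_Nz^N .
$$
It has modulus $1$ on the unit circle, so $|b_N|\le1$. Put $\theta=\prod_ju_j$, so that $\theta\le e^{-\gamma L}\le\eta/16$. Define
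$$
d_N=b_N-b_{N+1},\qquad \lambda(N)=\mathbb I(N=0)-\theta d_N .
$$
In particular, $\lambda(0)\ge1-2\theta\ge1/2$.

*Step 1: $\lambda$ is a sum of geometric sequences.* Since $B(\infty)=1/\theta$, partial fractions give
$$
B(z)=\frac1\theta+\sum_j\frac{\rho_j}{1-u_jz},\qquad
\rho_j=\Big(u_j-\frac1{u_j}\Big)\prod_{i\ne j}\frac{u_iu_j-1}{u_j-u_i}.
$$
Thus $b_N=\theta^{-1}\mathbb I(N=0)+\sum_j\rho_ju_j^N$. It follows that for all $N\ge0$,
$$
\lambda(N)=-\theta\sum_j\rho_j(1-u_j)\,u_j^N. \tag{2}
$$
We have $|u_j-1/u_j|\le2$, $\;1-u_iu_j\le4\gamma$, and $|u_j-u_i|=\gamma|i-j|/L$. Hence
$$
\sum_j|\rho_j|\le\sum_j\frac{2(4L)^{L-1}}{(j-1)!\,(L-j)!}=\frac{2(8L)^{L-1}}{(L-1)!}\le(8e)^L .
$$
So the absolute values of the coefficients in (2) sum to at most $(8e)^L$.

*Step 2: $\lambda$ is small away from zero.* Let $g(z)=(z-1)B(z)$. Its coefficient of $z^{N+1}$ is $d_N$. On the unit circle,
$$
zg'(z)\overline{g(z)}=(1-z)+|z-1|^2\,\frac{zB'(z)}{B(z)},\qquad
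\frac{zB'(z)}{B(z)}=\sum_j\frac{1-u_j^2}{|1-u_jz|^2}.
$$
The summands on the right are Poisson kernels. The mean of $|z-1|^2=2-2\operatorname{Re}z$ against the $j$th kernel is $2-2u_j$. Taking means over the circle gives
$$
\sum_{N\ge0}(N+1)d_N^2=1+2\sum_j(1-u_j)\le1+4\gamma L. \tag{3}
$$

*Step 3: one-sided sequences.* Let $R=1-\gamma$, and define
$$
\Lambda^+(N)=\frac{\lambda(N)^2}{\lambda(0)^2},\qquad
\Lambda^-(N)=\Lambda^+(N)\,\frac{R^N-R}{\gamma}.
$$
Both sequences equal $1$ at $N=0$. For $N\ge1$, we have $0\le(R-R^N)/\gamma\le N-1$, and so $\Lambda^-(N)\le0\le\Lambda^+(N)$. By (3),
$$
\sum_{N\ge1}|\Lambda^\pm(N)|\le4\theta^2(1+4\gamma L)\le16e^{-\gamma L}\le\eta. \tag{4}
$$

*Step 4: the measures.* By (2), each $\Lambda^\pm$ has the form $\sum_\zeta c^\pm_\zeta\zeta^N$, with at most $2L^2$ bases $\zeta$. Every base is $u_iu_j$ or $Ru_iu_j$, so $\gamma\le1-\zeta\le5\gamma=\beta$. Let $A^\pm$ put mass $c^\pm_\zeta/(1-\zeta)$ at $p=1-\zeta$. Then
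$$
\|A^\pm\|\le8\gamma^{-2}(8e)^{2L}.
$$
This bound and the number of atoms are both at most $\eta^{-C/\beta}$.

For $F\in\mathcal K_1$ with coefficients $a_N$, we have $F(1)=a_0$ and
$$
A^\pm F=a_0+\sum_{N\ge1}a_N\Lambda^\pm(N).
$$
Since $a_N\in[0,1]$, the signs in Step 3 and the bound (4) give the bracket inequalities. All atoms and masses are given by the explicit formulas above. ∎

**Proof of Lemma 3.** Let $C_0\ge1$ be the constant of Lemma 2. We prove the size bound $\eta^{-e_r}$, with $e_r=(6C_0/\beta)^r$, by induction on $r$. Lemma 2 gives the case $r=1$.

Let $W=\eta^{-2C_0/\beta}$. Since $\eta/2\ge\eta^2$, there is a $(1,\beta,\eta/2)$-bracket $U^\pm$ of size at most $W$. Let $V^\pm$ be the $(r-1,\beta,\eta')$-bracket given by induction, with $\eta'=\eta/(2W)$. Writing $U_{\rm pos}$ and $U_{\rm neg}$ for the positive and negative parts of a measure, define
$$
A^-=U^-_{\rm pos}\otimes V^--U^-_{\rm neg}\otimes V^+,\qquad
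A^+=U^+_{\rm pos}\otimes V^+-U^+_{\rm neg}\otimes V^- .
$$

Take $F\in\mathcal K_r$. The function $G(p)=F(p,1,\dots,1)$ is in $\mathcal K_1$, and $F(p,\cdot)\in\mathcal K_{r-1}$ for each $p$. Applying the inequalities for $V^\pm$ at each atom of $U^\pm$ gives
$$
U^-G-W\eta'\le A^-F\le U^-G,\qquad U^+G\le A^+F\le U^+G+W\eta'.
$$
Since $W\eta'=\eta/2$ and $G(1)=F(\mathbf 1)$, the pair $A^\pm$ is an $(r,\beta,\eta)$-bracket.

Finally, $\eta'\ge\eta^{4C_0/\beta}$. The size is therefore at most $W(\eta')^{-e_{r-1}}\le\eta^{-e_r}$. The products can be listed in time polynomial in this bound. ∎

**Proof of Lemma 4.** Fix $p$. A given index belongs to the union of a $p$-random mask with probability
$$
\pi=1-\prod_j(1-p_j)\le r\beta=\mu/2 .
$$

In the erasure model, retain each revealed index independently with probability $\pi/\mu$. For each retained index, draw independent Bernoulli$(p_j)$ variables conditioned on not all being zero, and put the index in the corresponding sets $T_j$. The result is a $p$-random mask, independent of the example, that uses only revealed attributes. So each recorded value has mean $AF_Q$.

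In the RFA model, $|\bigcup_jT_j|$ is binomial with mean at most $k/2$. By the Chernoff bound, it exceeds $k$ with probability at most $e^{-k/6}$. Recording $0$ in that case changes the mean by at most $We^{-k/6}\le\tau/2$.

In both models, the recorded values are independent and lie in $[-W,W]$. Hoeffding's inequality and a union bound complete the proof. ∎

**The role of condition (1).** We apply Lemma 4 with a bracket of accuracy $\varepsilon/2$ and with $\tau\ge\varepsilon/(4M)$. By Lemma 3, we may take $W=\varepsilon^{-(Cr/\mu)^r}$. Thus in the RFA model, for an absolute constant $C_1$,
$$
\log(2W/\tau)\le(C_1rn/k)^r\log(1/\varepsilon)+r\log(2n+1).
$$
Let $C_2$ be the constant in (1). That condition gives
$$
(n/k)^r\log(1/\varepsilon)\le k/(C_2r)^{r+1}\qquad\text{and}\qquad k\ge C_2r\sqrt{n\log2}.
$$
For large $C_2$, each of the two summands is therefore at most $k/12$. So the hypothesis of Lemma 4 holds.

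**Proof of Theorem 1.** The error of a list is $F_Q(\mathbf 1)$ for the weights $\mathbb I(y\ne b_i)$. The probability of a DNF is $F_Q(\mathbf 1)$ for the weighted list of its terms with all weights $1$. By Lemmas 1 and 3, a bracket of accuracy $\varepsilon/2$ gives $|A^-F_Q-F_Q(\mathbf 1)|\le\varepsilon/2$. Apply Lemma 4 with $\tau=\varepsilon/2$. ∎

**Proof of Theorem 2.** There are at most $M$ rounds, each with at most $2M$ candidates. Apply Lemma 4 in each round, conditionally on the past, with failure probability $\delta/M$. Assume from now on that all estimates are accurate to within $\tau$.

Fix a round. Let $(t,b)$ be the first rule of the target list whose term is unused. It exists because the empty term is unused. An example that falsifies all chosen terms also falsifies all target terms before $t$. If it satisfies $t$, its label is therefore $b$. Hence
$$
A^-F_{Q_{t,b}}\le F_{Q_{t,b}}(\mathbf 1)=0 .
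$$
It follows that the weighted list $Q_i$ of the rule selected in round $i$ satisfies $A^-F_{Q_i}\le2\tau$.

Let $h$ be the output, and let $Q$ have its terms and the weights $\mathbb I(y\ne b_i)$. For every example and mask,
$$
Q(x,y;T)=\sum_iQ_i(x,y;T),
$$
because $Q_i$ contributes only when $t_i$ is the first certified term. By linearity and Lemma 1,
$$
\Pr(h(x)\ne y)=F_Q(\mathbf 1)\le A^-F_Q+\frac\varepsilon2=\sum_iA^-F_{Q_i}+\frac\varepsilon2\le2M\tau+\frac\varepsilon2=\varepsilon .
$$

The algorithm uses $O(M^3W^2\varepsilon^{-2}\log(M/\delta))$ examples and spends time polynomial in $M$ and $W$ on each. Enlarging $C$ gives the stated bound. ∎

**Proof of Theorem 3.** For a small enough constant $c$, condition (1) holds whenever $\varepsilon\ge e^{-cn}$, and Theorem 2 applies. For smaller $\varepsilon$, time $2^{O(n)}\varepsilon^{-2}$ is polynomial in $1/\varepsilon$. We give a learner with this running time. It is a quantitative version of the learnability result of Birkendorf et al. (1998), included to keep the proof self-contained.

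Let $\tau=2^{-2n-4}\varepsilon$. Every probability below is estimated to within $\tau$ from fresh examples. We build a prefix of rules whose literals use distinct variables. Let $I_b$ be the set of its literals with label $b$, and let $Z$ be the subcube on which all its literals are false. Let $E$ be the probability that $x\notin Z$ and the prefix mislabels $x$.

While $|I_0|,|I_1|<k$, consider each rule $(t,b)$ where $t$ is empty or is a literal on an unused variable. Estimate
$$
\Pr\big(y=1-b,\ t(x)=1,\ \text{all literals in }I_{1-b}\text{ are false}\big),
$$
which involves at most $k$ attributes. This probability exceeds the error added by the rule by an amount in $[0,E]$. Indeed, every additional example satisfies a literal of $I_b$ and none of $I_{1-b}$, so the prefix mislabels it.

Some candidate adds no error, because the target restricted to $Z$ is a $1$-decision list. Appending the candidate with the smallest estimate therefore raises $E$ to at most $2E+2\tau$. There are at most $n+1$ rounds, so $E\le E_*:=2^{n+2}\tau$ throughout. If the empty term is appended, we output the list.

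Otherwise, we reach $|I_b|=k$ for some $b$. There are $n-k\le k$ variables outside $I_b$. For each $z\in Z$, estimate the probability that $y=1-b$ and $x$ agrees with $z$ on these variables. As before, this exceeds $\Pr(x=z,\,y=1-b)$ by an amount in $[0,E_*]$.

Predict $1-b$ at $z$ if the estimate exceeds $E_*+\tau$, and predict $b$ otherwise. Outside $Z$, use the prefix. Every point of $Z$ with target label $b$ is classified correctly, and every misclassified point of $Z$ has probability at most $E_*+2\tau$. The total error is at most $E_*+2^n(E_*+2\tau)\le\varepsilon$.

There are $2^{O(n)}$ estimates, so Hoeffding's inequality and a union bound give time $2^{O(n)}\varepsilon^{-2}\log(1/\delta)$. ∎

## B Proofs of Optimality

**Proof of Lemma 5.** Use two disjoint blocks of variables $u$ and $v$, and set any remaining attributes to $0$. For $b\in\{0,1\}$, let $f_b$ be the $r$-decision list

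> if $\varphi(u)$, output $1$; otherwise, if $\varphi(v)$, output $0$; otherwise, output $b$.

Let $\alpha=P(\varphi=0)$, and let $P_0$ be $P$ conditioned on $\varphi=0$. Define distributions $D_0,D_1$ by drawing $y$ uniformly and then drawing $(u,v)$ as follows.

| | $y=1$ | $y=0$ |
|---|---|---|
| $D_1$ | $P\otimes P_0$ | $P_0\otimes P'$ |
| $D_0$ | $P'\otimes P_0$ | $P_0\otimes P$ |

Under $D_b$, we have $y=f_b(u,v)$ almost surely. Both distributions contain the component $(\alpha/2)P_0\otimes P_0$, with opposite labels. The errors of any classifier on $D_0$ and $D_1$ therefore sum to at least $\alpha/2>2\varepsilon$. So the transcripts of a successful learner under $D_0$ and $D_1$ must be at total variation distance at least $1/3$.

Given the label, the blocks are independent. One has law $P_0$ under both distributions, and the other has law $P$ or $P'$. Thus $D_0$ and $D_1$ have views within $\Delta$. Coupling one example at a time, the transcripts of $m$ examples are within $m\Delta$. Hence $m\Delta\ge1/3$. ∎

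**Proof of Lemma 6.** Let $V=\{0,1,4,\dots,L^2\}\cup\{2\}$. Assign to $v\in V$ a weight $w(v)$ proportional to $\prod_{v'\ne v}(v-v')^{-1}$, normalized so that $w(0)=1$. These are the divided difference weights on $L+2$ points, so they annihilate every polynomial of degree at most $L$. For $1\le j\le L$,
$$
|w(j^2)|=\frac{4\,(L!)^2}{|j^2-2|\,(L-j)!\,(L+j)!}\le\frac4{|j^2-2|}.
$$
These values sum to at most $8$. The weights sum to zero, so $|w(2)|\le9$, and their absolute values sum to at most $18$.

Define
$$
G(\zeta)=\Big(\sum_{v\in V}w(v)\zeta^v\Big)^{\ell}=\sum_Na_N\zeta^N=\sum_jg_j(\zeta-1)^j .
$$
This polynomial has degree at most $\ell L^2$, constant term $a_0=1$, and $g_j=0$ for $j\le\ell L$. Let $2Z=\sum_N|a_N|$, so that $2Z\le18^\ell$. For $j>\ell L$,
$$
|g_j|=\Big|\sum_Na_N\binom Nj\Big|\le2Z\binom{\ell L^2}{j}\le2Z(eL)^j. \tag{5}
$$

Let $\nu$ be the signed measure that spreads mass $a_N$ uniformly over the strings in $\{0,1\}^d$ with $N$ ones. Its total mass is $G(1)=0$. Let $P$ and $P'$ be its positive and negative parts, divided by $Z$. Then $P(0^d)=1/Z\ge2\cdot18^{-\ell}$ and $P'(0^d)=0$. Both distributions are exchangeable.

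Fix $s$ coordinates, and let $K$ be the number of ones among them. By exchangeability, the distance $\Delta_s$ between the marginals of $P$ and $P'$ on these coordinates equals the distance between the two laws of $K$. For a uniform string with $N$ ones, $\mathbb E\binom Kj=\binom Nj\binom sj/\binom dj$. Therefore
$$
\sum_i\nu(K=i)\,\zeta^i=\sum_{j\le s}g_j\frac{\binom sj}{\binom dj}(\zeta-1)^j .
$$
The absolute values of the coefficients of $(\zeta-1)^j$ sum to $2^j$. With (5), this gives
$$
\Delta_s\le\sum_{\ell L<j\le d}(2eL)^j\,\frac{\binom sj}{\binom dj}. \tag{6}
$$

Adaptive selection does not increase this distance. We may assume that the strategy is deterministic and queries exactly $k$ distinct indices. Under an exchangeable law, given the answers so far, every unqueried coordinate has the same conditional law. By induction, the answer sequence has the law of the first $k$ coordinates. The queried indices are functions of this sequence.

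Now take $s=k$ in (6). The sum vanishes if $k\le\ell L$, which proves part 1. For part 2, use $\binom kj/\binom dj\le(k/d)^j$. For part 3, the distance is the average of $\Delta_s$ over $s\sim\mathrm{Binomial}(d,\pi)$, and $\mathbb E\binom sj/\binom dj=\pi^j$. In both cases, the distance is at most $\sum_{j>\ell L}2^{-j}=2^{-\ell L}$. ∎

**Proof of Theorem 4.** For parts (a) to (c), let $\ell$ be the largest integer with $2\cdot18^{-\ell}>4\varepsilon$. Then $\ell\ge1$ and
$$
\frac{\log(1/\varepsilon)}7\le\ell\le\frac{\log(1/\varepsilon)}{\log18}.
$$

(a) Apply Lemma 6 with $L=\lfloor1/(4e\mu^r)\rfloor\ge2$ and $d=\ell L^2$. Replace each bit by a block of $r$ bits, drawn independently and uniformly subject to having that parity. Let $\varphi$ state that some block has odd parity. This is an $r$-DNF on $rd\le n/2$ variables.

If a block is not fully revealed, its revealed bits are uniform and independent of its parity. The view is therefore a randomized function of an erasure view of the original string with $\pi=\mu^r$. By Lemmas 5 and 6, learning requires $2^{\ell L}/3\ge\frac13\varepsilon^{-c\mu^{-r}}$ examples.

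(b) Let $d=\lfloor n/2\rfloor\ge n/3$, and let $\varphi$ be the OR of $d$ bits. The assumption $\varepsilon\ge e^{-n/5}$ gives $\ell\le d/4$. So $L=\lfloor\sqrt{d/\ell}\rfloor$ is at least $2$, and
$$
\ell L\ge\tfrac23\sqrt{d\ell}\ge\tfrac17\sqrt{n\log(1/\varepsilon)}.
$$
By Lemma 5 and part 1 of Lemma 6, learning is impossible whenever $k\le\frac23\sqrt{d\ell}$.

(c) Keep $d$ and $\varphi$. By the proof of (b), we may assume that $k>\frac23\sqrt{d\ell}$. Let $L=\lfloor d/(4ek)\rfloor$. Then $L\ge2$, because $k\le n/70$, and $\ell L^2\le d$. By Lemma 5 and part 2 of Lemma 6, learning requires $2^{\ell L}/3\ge\frac13\varepsilon^{-cn/k}$ examples.

(d) We use the one-sided approximate degree bound of Sherstov (2022). For every $\kappa>0$, there are a constant $r$ and $r$-CNF formulas $\psi$ on $d$ variables with the following property: every real polynomial $q$ with $|q|\le1/3$ on $\psi^{-1}(0)$ and $q\ge2/3$ on $\psi^{-1}(1)$ has degree $\Omega(d^{1-\kappa})$.

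Take $d=\lfloor n/2\rfloor$ and any $k$ below this degree. By linear programming duality, there is a signed measure $\nu$ of norm $1$ that annihilates all polynomials of degree at most $k$, is nonnegative on $\psi^{-1}(1)$, and satisfies
$$
\tfrac23\,\nu(\psi=1)>\tfrac13\,|\nu|(\psi=0).
$$
Hence $\nu(\psi=1)>1/3$.

Let $P$ and $P'$ be twice the positive and negative parts of $\nu$, and let $\varphi=\neg\psi$. Then $P(\varphi=0)>2/3>4/7$ and $P'(\varphi=0)=0$. Every outcome of a deterministic strategy with $k$ queries has an indicator of degree at most $k$, so the views of $P$ and $P'$ coincide. Lemma 5 completes the proof. ∎
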